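# On the Characterization of Adaptive Deformations in Boosting and Its Application to Learning Interactions with Stumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting is usually confined to the linear span of its weak learners, so that decision stumps yield only additive models. The algorithm of Neykov, Liu and Cai (2016) adds each weak learner after deforming the score axis by an increasing function $g$, and its authors asked what can be gained by changing $g$ between rounds. We show that doing so can remove the restriction to the span, and we characterize when it does. The bag of weak learners is assumed to contain the constants and to be closed under cyclic relabeling.

First, any two deformations that are not powers of one another can produce every function of finitely many weak learners exactly. They can produce every classifier described by Boolean formulas in polynomially many rounds.

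Second, consider a finite predictor space separated by the bag, analytic deformations, and a smooth loss with negative derivative that is bounded below and unbounded above. The loss need not be convex. If the functions $g/g'$ span an infinite-dimensional space, then for almost every distribution the one-step greedy algorithm recovers the conditional class probabilities at a geometric rate. If their span is finite-dimensional, spurious stationary points exist for almost every distribution once the predictor space is large relative to the bag.

In the infinite-dimensional case, boosted stumps learn almost every sparse model among $p$ binary predictors from $O(\log p)$ observations, when the other predictors are independent noise. With binning and random pseudo-counts, they are consistent for every distribution on $\mathbb R^p$.

**Keywords:** Boosting, Decision Stumps, Fisher Consistency, Multiclass Classification, Non-Convex Losses

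## 1. Introduction

A classifier for an outcome $C\in\{1,\dots,n\}$ given a predictor $\mathbf X$ is often built from scores $\mathbf F=(F_1,\dots,F_n)$, with $\sum_jF_j=0$, that make a surrogate risk

$$L(\mathbf F)=\mathbb E\,\phi\{F_C(\mathbf X)\}\tag{1}$$

small. Fisher consistency of $\phi$ ensures that the minimizer over all functions gives the Bayes rule (Zou et al., 2008; Zhu et al., 2009). Boosting searches a much smaller set, namely the linear span of a bag $\mathcal G$ of weak learners. Its consistency theorems therefore assume that this span approximates the unrestricted minimizer (Breiman, 2004; Zhang and Yu, 2005; Bartlett and Traskin, 2007; Telgarsky, 2013), or they let the weak learners grow more complex with the sample (Biau and Cadre, 2017). Boosting with non-convex losses also fits linear combinations (Li and Bradic, 2018). For decision stumps the span consists of additive functions, and no number of rounds can fit an interaction (Friedman et al., 2000).

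Neykov et al. (2016) introduced an algorithm with one more ingredient. It updates $g(F_j)$ multiplicatively, where $g$ is an increasing deformation of the real line. They observed that a stationary point of the conditional risk determines the class probabilities even when $\phi$ is not convex. In their discussion they proposed choosing $g$ adaptively during boosting, for instance by tuning $c$ in $g(z)=e^{cz}$. For a fixed $g$ their updates commute, and the result is still a weighted vote on a transformed scale. Updates made with different deformations need not commute, and this paper studies the consequences.

Other ways of leaving the span are known. Weak learners can be assembled into trees or branching programs (Kearns and Mansour, 1999; Mansour and McAllester, 2002), or combined by an unrestricted rule (Alon et al., 2021). Multicalibration boosting fits separate weak learners on the level sets of the current prediction (Hébert-Johnson et al., 2018; Ye and Li, 2026). Globus-Harris et al. (2023) identified the weak learning condition under which it reaches the Bayes rule, and theirs is the closest work to our Section 3. The procedure studied here keeps one score per class and applies one weak learner to all points in each round. Its guarantees require no weak learning condition.

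Our constructions borrow from two other areas. The use of commutators to compute conjunctions is due to Maurer and Rhodes (1965) and Barrington (1989), who worked with finite groups. Non-commuting flows also underlie universal interpolation theorems for residual networks (Cuchiero et al., 2020; Li et al., 2023). Those flows move the predictor vector. Ours move a single score, see the predictor only through a weak learner, and need only be continuous.

We obtain two characterizations. Two inequivalent deformations are necessary and sufficient for *representing* arbitrary interactions. For the greedy search to be generically free of spurious stationary points, the exact condition on analytic deformations is that the functions $g/g'$ span an infinite-dimensional space. The family $e^{cz}$ meets neither condition. The same tuning of $c$, applied to the other deformation that Neykov et al. list for the logistic loss, meets both.

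Section 2 treats expressive power. Section 3 treats stationary points and the greedy algorithm. Section 4 derives statistical guarantees for stumps, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2. Expressive Power for a General Class of Deformations

In this section we define boosting with a changing deformation and determine which scores it can produce.

### 2.1 Rounds with a Changing Deformation

A *deformation* is an increasing homeomorphism $g:\mathbb R\to(0,\infty)$ with $g(0)=1$. It defines a flow on the line,

$$T^g_t(z)=g^{-1}\{e^tg(z)\},\qquad t\in\mathbb R .$$

For $g=\exp$ this is translation by $t$. Two deformations are *equivalent* if one is a positive power of the other, in which case their flows differ only in speed.

A weak learner is a map $G:\mathcal X\to\{1,\dots,n\}$. We call the bag $\mathcal G$ *admissible* if it contains the constant classifiers and is closed under looping in the sense of Neykov et al. (2016). The latter means that $\sigma\circ G\in\mathcal G$ for every $G\in\mathcal G$, where $\sigma$ is a fixed $n$-cycle of the labels. The bag is *separating* if for any $x\ne x'$ some $G\in\mathcal G$ has $G(x)\neq G(x')$. Decision stumps, with arbitrary labels on their two sides, have both properties.

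Put $u_G(x,j)=\mathbb 1\{G(x)=j\}-1/n$. A *round* $(g,G,\beta)$ is the update

$$F_j(x)\leftarrow T^g_{\beta u_G(x,j)}\{F_j(x)\}\quad(j<n),\qquad F_n(x)\leftarrow-\sum_{j<n}F_j(x).\tag{2}$$

On the first $n-1$ scores this is the update of Neykov et al., after rescaling $\beta$. Their constraint $\prod_jg(F_j)=1$ depends on $g$, so a procedure that changes $g$ must fix one normalization. We use the sum-to-zero constraint. For $g=\exp$, (2) is exactly their update.

We allow any $\beta\in\mathbb R$. The functions $u_G$ sum to zero over a loop, so a negative step can be replaced by $n-1$ positive ones.

We identify $\mathbf F$ with a real function on $\Omega=\mathcal X\times\{1,\dots,n-1\}$, and write $\mathcal U$ for the span of the $u_G$ on $\Omega$. A score is *reachable* if finitely many rounds produce it from $\mathbf F=0$.

### 2.2 Two Deformations

A *test* is a set $\{x:G(x)=l\}$ with $G\in\mathcal G$, or the complement of such a set. A *formula* of depth $0$ is a test. A formula of depth $d+1$ is the union or intersection of two, possibly equal, formulas of depth $d$.

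**Theorem 2.1** *Let $\mathcal G$ be admissible, and let the rounds use deformations from a family $\Gamma$. If all members of $\Gamma$ are equivalent to a single $g$, every reachable score satisfies $\log g(\mathbf F)\in\mathcal U$ on $\Omega$. Otherwise the following hold, using any two inequivalent members of $\Gamma$.*

*i. Every score that depends on $x$ only through finitely many weak learners is reachable.*

*ii. Let $H:\mathcal X\to\{1,\dots,n\}$ be a classifier such that $\{H=j\}$ is a formula of depth $D$ for each $j<n$. Then for some $\delta>0$ the score $F_j=\delta(\mathbb 1\{H=j\}-1/n)$ is reachable in at most $n\,8^{D+1}$ rounds.*

A Boolean formula with $s$ leaves can be rewritten with depth $O(\log s)$ (Spira, 1971). Part ii therefore produces, from stumps, any decision tree or any parity of binary predictors in polynomially many rounds. The bound does not depend on the two deformations, however close they are.

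With a specially designed second deformation, formulas can be replaced by circuits and the cost becomes linear.

**Proposition 2.2** *Let $n=2$. There is a fixed $C^\infty$ deformation $g$ with the following property. Take any admissible bag and any circuit with $s$ nodes, each of which is a test or the NAND of two earlier nodes. Then at most $6s$ rounds with $\exp$ and $g$, with steps of size $O(s^2)$, produce a score $F_1$ that is positive where the last node is true and negative elsewhere.*

## 3. Adaptive Algorithm for Constructing the Classifier

The sequences of rounds in Section 2 are planned in advance and may increase the risk along the way. In this section we ask when a search that looks only one round ahead is enough.

### 3.1 Stationary Points

From now on we assume that

$$\phi\in C^2(\mathbb R),\qquad \phi'<0,\qquad \inf\phi>-\infty,\qquad \lim_{z\to-\infty}\phi(z)=\infty.\tag{3}$$

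This covers the exponential loss, the logistic loss, and the non-convex loss $\log\log(e+e^{-z})$ of Neykov et al.

Let $\mathcal X$ be finite and put $K=|\Omega|=(n-1)|\mathcal X|$. For weights $P(x,j)>0$ define

$$L_P(\mathbf F)=\sum_{x}\sum_{j=1}^nP(x,j)\,\phi\{F_j(x)\},\qquad w^P_j(x)=\frac{P(x,j)}{\sum_lP(x,l)} .$$

"Almost every $P$" refers to Lebesgue measure. The properties considered below are unchanged when $P$ is rescaled, so one may equally work on the probability simplex.

The gradient of $L_P$ on $\mathbb R^\Omega$ is

$$\nabla L_P(\mathbf F)(x,j)=P(x,j)\phi'\{F_j(x)\}-P(x,n)\phi'\{F_n(x)\}.\tag{4}$$

Following Neykov et al., we estimate the class probabilities by

$$\widehat w_j(\mathbf F;x)=\frac{1/\phi'\{F_j(x)\}}{\sum_{l=1}^n1/\phi'\{F_l(x)\}}\tag{5}$$

and predict the class with the largest estimate. By (4), $\widehat w=w^P$ if and only if the gradient vanishes.

We call a deformation *analytic* if it is real analytic and $g'>0$. Its flow then has velocity $v_g=g/g'$. For a family $\Gamma$ of such deformations, put

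$$\mathcal V=\operatorname{span}\{v_g:g\in\Gamma\}.$$

We call $\mathbf F$ *stationary* if no round changes the risk to first order in $\beta$, that is,

$$\sum_{\omega\in\Omega}\nabla L_P(\mathbf F)(\omega)\,u_G(\omega)\,v_g\{\mathbf F(\omega)\}=0\qquad\text{for all }g\in\Gamma,\ G\in\mathcal G.\tag{6}$$

For $\Gamma=\{\exp\}$ this is equation (20) of Neykov et al. A stationary point is *spurious* if $\widehat w\ne w^P$.

**Theorem 3.1** *Let $\mathcal X$ be finite, let $\mathcal G$ be admissible and separating, let $\phi$ satisfy (3), and let $\Gamma$ be a nonempty family of analytic deformations.*

*i. If $\dim\mathcal V=\infty$, then for almost every $P$ there is no spurious stationary point.*

*ii. If $\dim\mathcal V\cdot\dim\mathcal U<K$, then for almost every $P$ there is a continuum of spurious stationary points.*

For stumps on $\{0,1\}^p$, the inequality in part ii holds as soon as $(p+1)\dim\mathcal V<2^p$. Hence $\dim\mathcal V=\infty$ is necessary and sufficient for the conclusion of part i to hold on all finite predictor spaces.

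Condition (6) is a smooth analogue of multicalibration. Part i does not require $\mathcal V$ to be dense, or even to distinguish all values of the score.

**Example 3.1** For the family $g(z)=e^{cz}$, all members are equivalent and $\mathcal V$ consists of the constants. Tuning $c$ then only rescales the step.

Now take $g_*(z)=e^z(1+e^z)/2$, which also appears in Neykov et al., and let $g_c(z)=g_*(cz)$. Then

$$c\,v_{g_c}(z)=\frac12+\frac1{2(1+2e^{cz})}.$$

The last terms decay at distinct exponential rates as $z\to\infty$, so they are linearly independent. Any infinite set of values $c>0$ therefore gives $\dim\mathcal V=\infty$.

**Remark 3.1** The exceptional set in part i can be nonempty. Let $n=2$, let $\mathbf X$ be uniform on $\{0,1\}^2$, and let $w_1$ equal $3/4$ when $x_1=x_2$ and $1/4$ otherwise. With stumps, $\mathbf F=0$ is stationary for every $\Gamma$. By part i, an arbitrarily small random perturbation of the weights, drawn from a density, removes all spurious stationary points almost surely.

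### 3.2 The Boosting Algorithm and Its Convergence

Let $\Delta_P(\mathbf F)$ be the supremum of the decrease in $L_P$ over all single rounds applied to $\mathbf F$.

> **Algorithm 1: Boosting with Adaptive Deformations**
>
> 1. Start from $\mathbf F^{(0)}=0$.
> 2. For $m=1,2,\dots$
>
>    (a) Choose $g\in\Gamma$, $G\in\mathcal G$ and $\beta\in\mathbb R$ whose round lowers the risk by at least $\Delta_P(\mathbf F^{(m-1)})/2$.
>
>    (b) Apply (2) to obtain $\mathbf F^{(m)}$.
> 3. On stopping, report the probabilities (5).

Theorem 3.4 of Neykov et al. gives geometric convergence to the best fit within the span, for convex losses. With adaptive deformations the limit is the true conditional distribution, and convexity is not needed.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, suppose that $\dim\mathcal V=\infty$. For almost every $P$ and every run of Algorithm 1, there are $c_1<\infty$ and $\lambda<1$ such that*

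$$\max_{x,j}\big|\widehat w_j(\mathbf F^{(m)};x)-w^P_j(x)\big|\le c_1\lambda^m\qquad\text{for all }m.$$

*In particular, the fitted classifier is a Bayes rule for $P$ after finitely many rounds. The same holds from any starting point.*

## 4. Consistency with Decision Stumps

In this section the data are $N$ independent copies of $(C,\mathbf X)$ and the weak learners are stumps. Throughout, $\phi$ satisfies (3) and $\Gamma$ is a family of analytic deformations with $\dim\mathcal V=\infty$. The choices in step 2(a) are assumed measurable.

### 4.1 Sparse Interactions among Many Binary Predictors

Let $\mathbf X\in\{0,1\}^p$, and run Algorithm 1 on the empirical distribution. Write $\widehat\Delta$ for the current value of $\Delta_P$ under that distribution. We specify step 2(a) so that it is reluctant to add predictors, and we stop at a tolerance $\tau$:

- If $\widehat\Delta\le\tau$, stop.
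- Otherwise, if a constant classifier or a stump on a predictor already in use achieves a decrease of at least $\widehat\Delta/2$, take such a round.
- Otherwise take any round that achieves at least $3\widehat\Delta/4$.

**Theorem 4.1** *Fix $s\geq1$ and $\pi\in(0,1/2]$. For almost every distribution $P_0$ on $\{0,1\}^s\times\{1,\dots,n\}$ there are constants $c_1,c_2,\tau_0>0$, independent of $p$ and $N$, with the following property.*

*Suppose that $(\mathbf X_S,C)\sim P_0$ for an unknown set $S$ of $s$ predictors. Suppose that each $X_k$ with $k\notin S$ is independent of $(\mathbf X_S,C)$ and satisfies $\pi\le\mathbb P(X_k=1)\le1-\pi$. Let $0<\tau\le\tau_0$. Then with probability at least $1-c_1p\,e^{-c_2N\tau^2}$, the procedure stops within $c_1/\tau$ rounds, uses only predictors in $S$, and satisfies*

$$\max_{x,j}\big|\widehat w_j(x)-\mathbb P(C=j\mid\mathbf X=x)\big|\le c_1\sqrt\tau .$$

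Thus $O(\log p)$ observations suffice for any fixed accuracy and confidence. Each round searches over single predictors, yet the fit includes the interactions of all orders within $S$.

### 4.2 Arbitrary Distributions

Now let $\mathbf X\in\mathbb R^p$. Restrict the stump thresholds to $\{i/b_N:i\in\mathbb Z,\ |i|\le b_N^2\}$ for a positive integer $b_N$. These thresholds cut $\mathbb R^p$ into $J_N=(2b_N^2+2)^p$ cells.

For each occupied cell $A$ and each class $j$, let $P(A,j)$ be the number of observations of class $j$ in $A$, plus an independent pseudo-count drawn uniformly from $(0,1)$. Run Algorithm 1 with these weights. Stop when $\|\widehat w(A)-w^P(A)\|_1\le\varepsilon_N$ on every occupied cell. The selected rounds define $\widehat w$ on all of $\mathbb R^p$.

**Theorem 4.2** *Suppose that $b_N\to\infty$, $J_N/N\to0$ and $0<\varepsilon_N\to0$. For every distribution of $(C,\mathbf X)$, the procedure stops almost surely and*

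$$\mathbb E\sum_{j=1}^n\big|\widehat w_j(\mathbf X)-\mathbb P(C=j\mid\mathbf X)\big|\longrightarrow0 .$$

*Its expected misclassification rate converges to the Bayes risk.*

The class probabilities may vanish here. The statistical part of the proof is the classical analysis of histogram rules (Devroye et al., 1996). What Theorem 3.2 adds is that a greedy sequence of single stumps reaches the histogram fit.

## 5. Discussion

Boosting stays in the span of its weak learners because its updates commute. Any second, inequivalent deformation removes this limit on what can be represented. On a finite predictor space, an analytic family with infinitely many independent velocities also lets the greedy search recover the class probabilities for almost every distribution, with convex and non-convex losses alike.

The results have several limits. The polynomial bounds of Section 2 concern the existence of short sequences of rounds. We do not claim that Algorithm 1 finds them, and the margins they produce can be very small. The constants in Theorems 3.2 and 4.1 come from compactness and may be large, and Theorem 4.2 gives no bound on the number of rounds. Part ii of Theorem 3.1 shows that spurious stationary points exist, but does not say how often a run started at zero ends at one. Bounded losses are excluded by (3), and we have made no numerical comparison with tree boosting.

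A natural next question is whether, after a small random perturbation of the weights, some family $\Gamma$ makes the number of greedy rounds polynomial in $|\mathcal X|$.

## Appendix A. Proofs

Let $\mathbb H$ be the group of increasing homeomorphisms of $\mathbb R$, and write $[a,b]=aba^{-1}b^{-1}$. For inequivalent deformations $g_1,g_2$, put

$$\mathbb T_i=\{T_t^{g_i}:t\in\mathbb R\},\qquad Z=\mathbb T_1\cap\mathbb T_2 .$$

We use two standard facts.

- If $f\in\mathbb H$ conjugates every translation into a translation, then $f$ is affine. Indeed $f(z+t)-f(z)=f(t)-f(0)$, which is Cauchy's equation.
- *Hölder's theorem* (see Navas, 2011, Section 2.2.4). Suppose that a subgroup $\mathbb A$ of $\mathbb H$ acts freely, meaning that only the identity has a fixed point. Then there is a homomorphism $\theta:\mathbb A\to(\mathbb R,+)$ such that $a(0)<a'(0)$ implies $\theta(a)<\theta(a')$.

**Lemma A.1** *The set $Z$ is countable. Moreover, if $h\in\mathbb H\setminus\mathbb T_i$, then:*

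*i. $h$ fails to commute with some $T\in\mathbb T_i$, and the conjugates $ThT^{-1}$, $T\in\mathbb T_i$, generate a group that is transitive on $\mathbb R$;*

*ii. $h$ fails to commute with one of these conjugates.*

**Proof** For i and ii, change coordinates by $\log g_i$, so that $\mathbb T_i$ becomes the group of translations. For $a\in\mathbb H$ write $a_t(z)=a(z-t)+t$. Let $\mathbb A$ be the group generated by the $h_t$. It is invariant under conjugation by translations.

Since $h$ is not a translation, $t\mapsto h_t(z)$ is continuous and nonconstant for every $z$. Thus some $h_t\neq h$, and every orbit of $\mathbb A$ contains an open interval. Every orbit is therefore open. As $\mathbb R$ is connected, there is only one orbit. This proves i.

Suppose that ii fails. Then the $h_t$ commute pairwise, so $\mathbb A$ is abelian. We first show that it acts freely.

Let $a\in\mathbb A$ be different from the identity and have a fixed point. The boundary $B$ of its fixed point set is nonempty and contains no interval. Each $a_t$ lies in $\mathbb A$ and commutes with $a$, so it preserves $B$. For $z\in B$, the continuous map $t\mapsto a_t(z)\in B$ must then be constant, with value $a(z)=z$. This says that $a(z-t)=z-t$ for all $t$, a contradiction.

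Take $\theta$ from Hölder's theorem and define $\chi\{a(0)\}=\theta(a)$. Since the action is free and transitive, $\chi$ is a well-defined, strictly increasing function on $\mathbb R$. Its image is an uncountable subgroup of $\mathbb R$ and hence dense. It follows that $\chi\in\mathbb H$, and that $\chi\mathbb A\chi^{-1}$ is the group of all translations.

Let $T$ be a nontrivial translation. It normalizes $\mathbb A$, so $\chi T\chi^{-1}$ is affine. This affine map has no fixed point, so it is a translation. Hence $T\in\mathbb A$, and $T$ commutes with $h$. This contradicts i and proves ii.

Finally, by i, the map $T^{g_1}_t$ lies in $\mathbb T_2$ exactly when it commutes with all of $\mathbb T_2$. The set of such $t$ is therefore a closed subgroup of $\mathbb R$. If it were all of $\mathbb R$, then $(\log g_2)\circ(\log g_1)^{-1}$ would be affine. This map fixes $0$, so $g_2$ would be a power of $g_1$. The subgroup is thus proper, and so it is countable. ∎

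**Lemma A.2** *If $h\in\mathbb H\setminus Z$, there are $S,S'\in\mathbb T_1\cup\mathbb T_2$ with $[h,ShS^{-1}]\notin Z$ and $[h,S']\notin Z$.*

**Proof** Choose $i$ with $h\notin\mathbb T_i$ and write $T_t=T^{g_i}_t$. The paths $t\mapsto[h,T_thT_{-t}]$ and $t\mapsto[h,T_t]$ are pointwise continuous and equal the identity at $t=0$. By Lemma A.1 neither is constant. A nonconstant path of this kind takes uncountably many values, so both paths leave $Z$. ∎

**Proof** [Proof of Theorem 2.1] If all deformations are powers of $g$, each round adds a multiple of $u_G$ to $\log g(\mathbf F)$ on $\Omega$. This gives the first assertion.

Now fix inequivalent $g_1,g_2$. Call a finite sequence of rounds a *program*. At each $(x,j)\in\Omega$, a program acts on $F_j(x)$ by an element of $\mathbb H$. Concatenating programs composes these maps. Reversing a program and negating its steps inverts them. For any $T\in\mathbb T_1\cup\mathbb T_2$ and $j<n$ we have three elementary programs.

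(a) One round acts as $T$ on all of $\Omega$. Use $G\equiv n$, for which $u_G=-1/n$ on $\Omega$.

(b) Two rounds act as $T$ in coordinate $j$ and as the identity in the other coordinates. Use $G\equiv j$ and $G\equiv n$ with opposite steps.

(c) Given a test $A$, two rounds act in coordinate $j$ as $T$ on $A$ and as the identity off $A$. Indeed, by looping we may write $A$ or its complement as $\{G=j\}$. Then $\mathbb 1_A$ is an affine function of $u_G(\cdot,j)$, so one round with $G$ and one of type (a) suffice.

Choose $h_0\in\mathbb T_1\setminus Z$. Using Lemma A.2, define recursively $h_{d+1}=[h_d,S_dh_dS_d^{-1}]\notin Z$ with $S_d\in\mathbb T_1\cup\mathbb T_2$. Put $\ell_d=4\cdot8^d-2$.

We claim that every formula $A$ of depth $d$ has a program of at most $\ell_d$ rounds that acts in coordinate $j$ as $h_d$ on $A$ and as the identity off $A$. For $d=0$ this is (c).

Let $W_1,W_2$ be such programs for formulas $A_1,A_2$ of depth $d$. Implement $S_d$ by (a). In coordinate $j$, the program $[W_1,S_dW_2S_d^{-1}]$ acts as $h_{d+1}$ on $A_1\cap A_2$. Elsewhere one argument of the commutator is the identity, so the commutator is too. Its length is at most $4\ell_d+4$.

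For a union, note that $\mathcal X$, $A_1^c$ and $A_2^c$ are also formulas of depth $d$. Compose the program for $\mathcal X\cap\mathcal X$ with the inverse of the program for $A_1^c\cap A_2^c$. This is a program for $A_1\cup A_2$, of length at most $8\ell_d+8\le\ell_{d+1}$. The claim follows.

These programs may disturb the other coordinates. Choose $S'$ with $h=[h_D,S']\notin Z$, and take the commutator of the program for $A$ with the type (b) program for $S'$. We obtain a program $W_{A,j}$ that acts as $h$ on $A\times\{j\}$ and as the identity on the rest of $\Omega$. Its length is at most $2\ell_D+4=8^{D+1}$.

*Part i.* Finitely many weak learners partition $\mathcal X$ into finitely many cells, and each cell $A$ is a formula. Choose $i$ with $h\notin\mathbb T_i$. Conjugate $W_{A,j}$ by type (a) rounds, and take products and inverses. The resulting programs act only on $A\times\{j\}$. By Lemma A.1 they can move the score there from $0$ to any prescribed value. Do this for each cell and each $j<n$.

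*Part ii.* Inverting the programs if necessary, pick $z$ with $h(z)>z$. Pick $T\in\mathbb T_1$ with $T(0)=z$. Apply $T$, then the programs $W_{\{H=j\},j}$ for $j<n$, then $T^{-1}$. Starting from zero, this gives $F_j=z_1\mathbb 1\{H=j\}$ for $j<n$, where $z_1=T^{-1}h(z)>0$.

By the intermediate value theorem there is $t<0$ with

$$T_t^{g_1}(z_1)+(n-1)T^{g_1}_t(0)=0.$$

Applying $T^{g_1}_t$ gives the required score, with $\delta=T_t^{g_1}(z_1)-T_t^{g_1}(0)>0$. The total length is at most $(n-1)8^{D+1}+3\le n8^{D+1}$. ∎

**Proof** [Proof of Proposition 2.2] We store the node values as digits of the score and then undo the computation, following the idea of Bennett (1973).

For $1\le i\le j$ put $a_{ij}=2(j^2+i)$. Choose a $C^\infty$ function $v:\mathbb R\to[1,2]$ such that, for all $i\le j$ and $b\in\{0,1\}^j$,

$$v=1+\operatorname{NAND}(b_i,b_j)\quad\text{on}\quad a_{ij}+\sum_{l\le j}b_l8^{-l}+[0,8^{-j}/2].$$

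This is possible because the intervals are disjoint and each bounded set meets only finitely many of them. Let $g(z)=\exp\int_0^z dy/v(y)$. Its flow has velocity $v$.

Let $b_1,\dots,b_s$ be the node values at $x$, and suppose that the current score is $\sum_{l<k}b_l8^{-l}$. We add $b_k8^{-k}$ in at most three rounds.

If node $k$ is a test, use program (c) above with $\exp$. If it is the NAND of nodes $i\le j<k$, translate by $a_{ij}$, follow the flow of $g$ for time $8^{-k}$, and translate by $-a_{ij}-8^{-k}$. The flow starts within $8^{-j}/7$ of the left end of the interval indexed by $i$, $j$ and $(b_1,\dots,b_j)$, and it travels at most $8^{-j}/4$. It therefore stays in that interval, where its speed is $1+b_k$. The net change is $b_k8^{-k}$.

Let $W$ be the program that writes the first $s-1$ digits, and let $W_x\in\mathbb H$ be its action at $x$. Apply $W$, write the last digit, subtract $8^{-s}/2$, and apply $W^{-1}$. The final score is

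$$W_x^{-1}\{W_x(0)+(b_s-\tfrac12)8^{-s}\}.$$

Since $W_x$ is increasing, this has the sign of $b_s-\frac12$. We have used at most $6s$ rounds, with steps of size $O(s^2)$. ∎

We turn to Section 3, whose assumptions are in force from here on. For $\mathbf F\in\mathbb R^\Omega$ define the subspaces

$$\mathcal E(\mathbf F)=\{v\circ\mathbf F:v\in\mathcal V\},\qquad \mathcal D(\mathbf F)=\operatorname{span}\{u\cdot e:u\in\mathcal U,\ e\in\mathcal E(\mathbf F)\},$$

where the product is coordinatewise. Condition (6) says that $\nabla L_P(\mathbf F)\perp\mathcal D(\mathbf F)$. Put $r(\mathbf F)=\dim\mathcal E(\mathbf F)\ge1$.

The next two lemmas show that scores with $r(\mathbf F)=r<K$ have only $r$ degrees of freedom, while stationarity imposes at least $r+1$ conditions on them.

**Lemma A.3** *If $r(\mathbf F)<K$, then $\dim\mathcal D(\mathbf F)\ge r(\mathbf F)+1$. If $r(\mathbf F)=K$, then $\mathcal D(\mathbf F)=\mathbb R^\Omega$.*

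**Proof** The space $\mathcal U$ contains the constant functions on $\Omega$, so $\mathcal E(\mathbf F)\subseteq\mathcal D(\mathbf F)$. This gives the second assertion.

The space $\mathcal U$ also separates the points of $\Omega$. Constant classifiers separate points with different class indices. For $x\ne x'$, separation and looping give a learner with $G(x)=j\neq G(x')$, which separates $(x,j)$ from $(x',j)$. The algebra generated by $\mathcal U$ is therefore all of $\mathbb R^\Omega$.

Suppose that $\mathcal D(\mathbf F)=\mathcal E(\mathbf F)$. Then $\mathcal E(\mathbf F)$ is invariant under multiplication by $\mathcal U$, and hence by every element of $\mathbb R^\Omega$. It contains the strictly positive vector $v_g\circ\mathbf F$. So it equals $\mathbb R^\Omega$, and $r(\mathbf F)=K$. ∎

**Lemma A.4** *Let $\dim\mathcal V=\infty$ and $1\le r<K$. The set $\{\mathbf F:r(\mathbf F)=r\}$ is contained in a countable union of $r$-dimensional smooth submanifolds of $\mathbb R^\Omega$.*

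**Proof** Fix a countable set $\mathcal V_0\subset\mathcal V$ that is dense in $\mathcal V$ for locally uniform convergence. Let $r(\mathbf F)=r$. There are $v_1,\dots,v_r\in\mathcal V_0$ and $\omega_1,\dots,\omega_r\in\Omega$ such that $\det[v_a\{\mathbf F(\omega_b)\}]_{a,b=1}^r\ne0$. The span of $v_1,\dots,v_r$ is closed and differs from $\mathcal V$, so some $v_0\in\mathcal V_0$ lies outside it. Put

$$\Theta(z_0,\dots,z_r)=\det[v_a(z_b)]_{a,b=0}^r .$$

Fix $z_b=\mathbf F(\omega_b)$ for $b\ge1$. As a function of $z_0$, $\Theta$ is a linear combination of $v_0,\dots,v_r$ in which $v_0$ has a nonzero coefficient. It is thus analytic and not identically zero. It vanishes at every $z_0=\mathbf F(\omega)$, because $\mathcal E(\mathbf F)$ has dimension $r$.

Each of these zeros has finite order. Hence for every $\omega\notin\{\omega_1,\dots,\omega_r\}$ there is $k_\omega\ge0$ with

$$\partial_{z_0}^{k_\omega}\Theta=0,\qquad \partial_{z_0}^{k_\omega+1}\Theta\neq0\qquad\text{at }(\mathbf F(\omega),\mathbf F(\omega_1),\dots,\mathbf F(\omega_r)).$$

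Consider the set of all vectors in $\mathbb R^\Omega$ that satisfy these conditions. The Jacobian of the $K-r$ equations with respect to the corresponding variables $\mathbf F(\omega)$ is diagonal and invertible. By the implicit function theorem, the set is a submanifold of dimension $r$. There are only countably many choices of the $v_a$, $\omega_b$ and $k_\omega$. ∎

Call $P$ *regular* if every stationary point $\mathbf F$ satisfies $\mathcal D(\mathbf F)=\mathbb R^\Omega$ and has an invertible Hessian $\nabla^2L_P(\mathbf F)$. At such a point (6) forces the gradient to vanish, so the point is not spurious. For part i we prove the stronger statement that almost every $P$ is regular.

**Proof** [Proof of Theorem 3.1] By (4), the weights are determined by $\mathbf F$, the gradient $\rho=\nabla L_P(\mathbf F)$ and $q=P(\cdot,n)$:

$$P(x,n)=q(x),\qquad P(x,j)=\frac{\rho(x,j)+q(x)\phi'\{F_n(x)\}}{\phi'\{F_j(x)\}}\quad(j<n).\tag{7}$$

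Write this as $P=\Psi(\mathbf F,\rho,q)$. The map $\Psi$ is $C^1$ and takes values in a space of dimension $K+|\mathcal X|$.

Put $\Psi_0(\mathbf F,q)=\Psi(\mathbf F,0,q)$, a map between spaces of equal dimension. Suppose that $\nabla L_P(\mathbf F)=0$ and that $\nabla^2L_P(\mathbf F)\xi=0$ for some $\xi\neq0$. Differentiate the identity $\nabla L_{\Psi_0(\mathbf F,q)}(\mathbf F)=0$ in the direction $(\xi,0)$. Since $\phi'\ne0$, the derivative of $\Psi_0$ in this direction must vanish. So $P$ is a critical value of $\Psi_0$. By Sard's theorem, for almost every $P$ all critical points of $L_P$ have invertible Hessians.

*Part i.* Let $\mathbf F$ be stationary for $P$, with $r(\mathbf F)=r<K$. Then $\mathbf F$ lies on one of the manifolds $\mathcal M$ of Lemma A.4. By Lemma A.3, there are $r+1$ pairs $(G_a,v_a)\in\mathcal G\times\mathcal V_0$ such that the vectors $d_a(\mathbf F)=u_{G_a}\cdot(v_a\circ\mathbf F)$ are linearly independent. The pair $(\mathbf F,\nabla L_P(\mathbf F))$ belongs to

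$$\Sigma=\{(\mathbf F',\rho):\mathbf F'\in\mathcal M,\ \text{the }d_a(\mathbf F')\text{ are independent},\ \rho\perp d_a(\mathbf F')\text{ for all }a\}.$$

This is a vector bundle over an open subset of $\mathcal M$, and its dimension is $r+(K-r-1)=K-1$. The image $\Psi(\Sigma\times\mathbb R^{\mathcal X})$ is therefore a null set, and it contains $P$.

There are only countably many sets $\Sigma$. Hence for almost every $P$, all stationary points have $r(\mathbf F)=K$. By Lemma A.3 and the paragraph on Hessians, almost every $P$ is regular.

*Part ii.* Let $k=\max_{\mathbf F}\dim\mathcal D(\mathbf F)$, so that $k\le\dim\mathcal U\cdot\dim\mathcal V<K$. Choose $k$ fields $d_a(\mathbf F)=u_{G_a}\cdot(v_{g_a}\circ\mathbf F)$ that are independent at some point. Their Gram determinant is analytic and not identically zero, so its zero set $\mathcal N$ is closed and null. Then $\Psi_0(\mathcal N\times\mathbb R^{\mathcal X})$ is null as well.

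By (3), all scores are bounded below on a sublevel set of $L_P$. Since they sum to zero, the sublevel sets are compact, and $L_P$ has a minimizer $\mathbf F^*$. For almost every $P$, the Hessian at $\mathbf F^*$ is invertible and $\mathbf F^*\notin\mathcal N$.

Near $\mathbf F^*$ the $d_a$ span $\mathcal D(\mathbf F)$. Stationarity is therefore equivalent there to the $k$ equations $\langle\nabla L_P(\mathbf F),d_a(\mathbf F)\rangle=0$. Their gradients at $\mathbf F^*$ are the independent vectors $\nabla^2L_P(\mathbf F^*)d_a(\mathbf F^*)$. The nearby stationary points thus form a manifold of dimension $K-k\geq 1$. Since $\mathbf F^*$ is an isolated zero of the gradient, all other points of this manifold close to $\mathbf F^*$ are spurious. ∎

**Lemma A.5** *Let $P$ be regular and let $\mathcal K\subset\mathbb R^\Omega$ be compact. There are constants $c_3,c_4>0$ such that for all $\mathbf F\in\mathcal K$,*

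$$\Delta_P(\mathbf F)\ge c_3\|\nabla L_P(\mathbf F)\|^2,\qquad \max_{x,j}|\widehat w_j(\mathbf F;x)-w_j^P(x)|\le c_4\|\nabla L_P(\mathbf F)\| .$$

**Proof** Let $e_{g,G}(\mathbf F)$ denote the left side of (6). Each $\mathbf F_0\in\mathcal K$ has a neighborhood on which

$$\max|e_{g,G}(\mathbf F)|\ge c\,\|\nabla L_P(\mathbf F)\|$$

for some $c>0$, with the maximum taken over finitely many pairs $(g,G)$. If $\mathbf F_0$ is not stationary, one pair suffices by continuity. If it is stationary, regularity gives $K$ pairs whose directions $u_G\cdot(v_g\circ\mathbf F)$ form a basis near $\mathbf F_0$. By compactness, one finite list of pairs and one constant work on all of $\mathcal K$.

For the pairs in this list, let $B$ bound the first two derivatives in $\beta$ of the risk after the round, over $\mathbf F\in\mathcal K$ and $|\beta|\le1$. The step $\beta=-e_{g,G}(\mathbf F)/B$ lowers the risk by at least $e_{g,G}(\mathbf F)^2/(2B)$. This gives the first inequality.

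By (7), $P(x,\cdot)$ differs from a positive multiple of $\widehat w(\mathbf F;x)$ by $O(\|\nabla L_P(\mathbf F)\|)$, uniformly on $\mathcal K$. Normalizing both vectors gives the second inequality. ∎

**Proof** [Proof of Theorem 3.2] Let $P$ be regular. The iterates stay in the compact sublevel set of the starting point, and their risks decrease to a limit $L_\infty$. Put $\eta_m=L_P(\mathbf F^{(m)})-L_\infty$. Lemma A.5 gives

$$\eta_m-\eta_{m+1}\ge\tfrac12c_3\|\nabla L_P(\mathbf F^{(m)})\|^2.\tag{8}$$

Every limit point of the iterates is therefore a critical point with risk $L_\infty$. These points have invertible Hessians, so there are finitely many of them. Near each one, $|L_P-L_\infty|\le c_5\|\nabla L_P\|^2$ for some $c_5>c_3$.

For all large $m$ the iterate lies in one of these neighborhoods. Then (8) yields

$$\eta_{m+1}\le\Big(1-\frac{c_3}{2c_5}\Big)\eta_m .$$

So $\eta_m$ decays geometrically. By (8) the gradient does too, and the second inequality of Lemma A.5 gives the stated bound. Once the error is below half of every nonzero gap between class probabilities, the largest estimate identifies a Bayes class. ∎

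**Proof** [Proof of Theorem 4.1] Let $P_0$ be regular for the stumps on $\{0,1\}^s$. Subtract a constant from $\phi$ so that $\inf\phi=0$. Put $\tau_0=\phi(0)$ and $\epsilon=\tau/\{16\phi(0)\}$. Write $L$ and $\widehat L$ for the population and empirical risks.

Consider the cells of $(\mathbf X_S,C)$, and those of $(\mathbf X_S,X_k,C)$ for each $k\notin S$. Their probabilities are at least $\pi\min P_0>0$. By Hoeffding's inequality and a union bound, with the stated probability all their frequencies are within a factor $1\pm\epsilon$ of their probabilities. We work on this event.

For any score that depends only on $\mathbf X_S$ and at most one other predictor, we then have $|\widehat L-L|\le\epsilon L$. In particular, for such scores,

$$\widehat L\le\phi(0)\ \Longrightarrow\ L\le2\phi(0)\ \Longrightarrow\ |\widehat L-L|\le\tau/8.\tag{9}$$

Suppose that the procedure uses a predictor $k\notin S$ for the first time, passing from $\mathbf F$ to $\mathbf F'$. Depending on $X_k$, the score $\mathbf F'$ equals the result of one of two rounds with constant classifiers applied to $\mathbf F$. By independence, $L(\mathbf F')$ is a weighted average of the risks of these two results. One of them, say $\mathbf F''$, therefore has $L(\mathbf F'')\le L(\mathbf F')$.

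By (9), $\widehat L(\mathbf F'')\le\widehat L(\mathbf F')+\tau/4$. The constant round thus lowers the empirical risk by at least $3\widehat\Delta/4-\tau/4>\widehat\Delta/2$. This contradicts the selection rule. Hence only predictors in $S$ are used.

Each round lowers $\widehat L$ by more than $\tau/2$, so there are at most $2\phi(0)/\tau$ rounds. At the final score $\mathbf F$ we have $\widehat\Delta\le\tau$. By (9), no round with a stump on $S$ lowers $L$ by more than $5\tau/4$. That is, $\Delta_{P_0}(\mathbf F)\le5\tau/4$. Lemma A.5, applied on the compact set $\{L_{P_0}\le2\phi(0)\}$, completes the proof. ∎

**Proof** [Proof of Theorem 4.2] On the finite set of occupied cells, the stumps form an admissible and separating bag. Given the data, the weights $P$ have a density. Theorem 3.2 therefore applies almost surely, and the procedure stops.

Let $\mu$ be the law of $\mathbf X$. Put $w(x)=\mathbb P(C=\cdot\mid\mathbf X=x)$, and let $\bar w$ be its $\mu$-average over each cell. Let $N_A$ be the number of observations in the cell $A$.

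Given $N_A=k\ge1$, the class frequencies in $A$ are at expected $\ell_1$ distance at most $\sqrt{n/k}$ from $\bar w(A)$. The pseudo-counts move them by at most $2n/(k+n)\le\sqrt{n/k}$. On an empty cell the error is at most $2$. In all cases,

$$\mathbb E\big\{\|\widehat w(A)-\bar w(A)\|_1\mid N_A\big\}\le\varepsilon_N+\sqrt{8n/(N_A+1)} .$$

For a binomial count, $\mathbb E(N_A+1)^{-1}\le\{N\mu(A)\}^{-1}$. Summing over the cells of positive measure, and using the Jensen and Cauchy–Schwarz inequalities, gives

$$\mathbb E\|\widehat w(\mathbf X)-w(\mathbf X)\|_1\le\varepsilon_N+\sqrt{8nJ_N/N}+\mathbb E\|\bar w(\mathbf X)-w(\mathbf X)\|_1 .$$

The last term tends to zero. Indeed, cell averaging is a contraction of $L^1(\mu)$. As $b_N\to\infty$, it converges to the identity on continuous functions of compact support, and these are dense in $L^1(\mu)$.

Finally, the expected excess misclassification rate of $\operatorname{argmax}_j\widehat w_j$ is at most $\mathbb E\|\widehat w(\mathbf X)-w(\mathbf X)\|_1$. ∎
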